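\documentclass[11pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\begin{document}

\title{A One-Sided Analysis of the Multiplicative UCB Algorithm for Exponential Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jouini and Moy that the Multiplicative Upper Confidence Bound (MUCB) policy has logarithmic regret on Multi-Armed Bandit (MAB) problems with exponential rewards. The index of an arm falls below the optimal mean exactly when the regret realized on that arm exceeds a square-root boundary. The policy therefore bounds its own regret along every sample path, and no deviation inequality is needed for the suboptimal arms. The resulting bound holds at every horizon, divides the original leading constant by four, and has a constant remainder.
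\end{abstract}

\section{Introduction}

A learner who chooses repeatedly among options of unknown quality must pay for information by sometimes choosing badly. The multi-armed bandit (MAB) problem is the basic model of this situation, and the price paid is called the regret. Lai and Robbins \cite{LR} showed that it must grow logarithmically for uniformly good policies. Agrawal \cite{Agrawal} and Auer et al.\ \cite{Auer} reached this order with Upper Confidence Bound (UCB) indexes built from sample means. For exponential rewards, Jouini and Moy \cite{JM} proposed to multiply the sample mean by a confidence factor, and proved that the resulting policy, MUCB, has logarithmic regret.

Their proof follows the scheme of \cite{Auer}, whose simplest form known to us is that of Bubeck and Cesa-Bianchi \cite[Theorem 2.1]{BCB}. One fixes a threshold on the number of pulls of a suboptimal arm, and then shows that two events are rare: the optimal arm is underestimated, or the suboptimal arm is overestimated beyond the threshold. Garivier and Capp\'e \cite[Section 6]{GC} obtain sharper constants from a finer decomposition, which still uses a threshold and both tails. The second event takes most of the work in \cite{JM}, since the upper tail of an exponential variable is not sub-Gaussian.

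The contribution of this paper is a proof in which the threshold and the second event never appear. We follow the regret realized on each arm, rather than its number of pulls. A deterministic argument bounds this quantity, and taking expectations gives the theorem.

The tools are classical. The estimate for the optimal arm is the usual combination of a union bound and Chernoff's method \cite{Auer,Chernoff}; it corresponds to Lemma 3 of \cite{JM} and is proved again here. Comparing the drift of a random walk with a concave boundary through Wald's identity is a standard way to bound expected sample sizes in sequential analysis; see Robbins \cite{Robbins}, and Chen \cite{Chen} for the use of supporting lines. Ren and Zhang \cite{RZ} take a boundary-crossing view of UCB to obtain sharp constants for Gaussian rewards. Absorbing half of the regret into the left-hand side is known in online learning as self-bounding \cite{ZS}. What we add is the pathwise inequality of Lemma~\ref{lem:path}, which lets these tools replace the whole deviation analysis of the suboptimal arms.

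Section~\ref{sec:mab} sets the notation and Section~\ref{sec:mucb} recalls the policy. Section~\ref{sec:analysis} states the theorem and derives it from two lemmas, and Section~\ref{sec:conc} concludes. The lemmas are proved in the Appendix. No result from the references is assumed.

\section{Multi-Armed Bandits}
\label{sec:mab}

There are $K\geq 2$ arms. The $n$th pull of arm $k$ yields a reward $X_{k,n}$, exponentially distributed with mean $\mu_k>0$, and all these variables are independent. Fix an arm $k^*$ of largest mean $\mu^*$, and write $\Delta_k=\mu^*-\mu_k$ and $\rho_k=\mu_k/\mu^*$.

At each round $s=0,1,\ldots$ the gambler selects an arm $I_s$ on the basis of the past and collects its next reward, denoted by $r_s$. The cumulated regret after $t$ rounds is $R_t=t\mu^*-\sum_{s=0}^{t-1}r_s$. For each arm let
\[
T_{k,t}=\sum_{s=0}^{t-1}\1_{\{I_s=k\}},
\qquad
D_{k,t}=\sum_{s=0}^{t-1}\1_{\{I_s=k\}}\left(1-\frac{r_s}{\mu^*}\right).
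\]
We call $D_{k,t}$ the \emph{deficit} of arm $k$. It is the regret realized on that arm in units of $\mu^*$, so that $R_t=\mu^*\sum_k D_{k,t}$. As rewards are nonnegative, \emph{each pull adds at most $1$ to the deficit}.

Given the past and $I_s=k$, the reward $r_s$ has mean $\mu_k$. Taking expectations term by term gives Wald's identity,
\begin{equation}
\E[D_{k,t}]=(1-\rho_k)\,\E[T_{k,t}].
\label{eq:wald}
\end{equation}
This is the familiar formula $\E[R_t]=\sum_k\Delta_k\E[T_{k,t}]$, read one arm at a time.

\section{Multiplicative Upper Confidence Bound Indexes}
\label{sec:mucb}

Let $\overline X_{k,s}$ be the average of the rewards obtained from arm $k$ before round $s$. For $s\geq1$, the $MUCB(\alpha)$ index of \cite{JM} is
\[
B_{k,s}=
\begin{cases}
\dfrac{\overline X_{k,s}}{1-\sqrt{\alpha\ln(s)/T_{k,s}}} & \text{if } T_{k,s}>\alpha\ln(s),\\[3mm]
+\infty & \text{otherwise.}
\end{cases}
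\]
The policy starts with any arm and afterwards plays an arm of largest index. Ties may be broken by any rule that does not look at future rewards. The whole analysis rests on the following way of reading the index.

\begin{fact}[Index and deficit]
\label{fact:index}
For every arm $k$ and every $s\geq1$,
\[
B_{k,s}<\mu^*
\quad\Longleftrightarrow\quad
D_{k,s}>\sqrt{\alpha T_{k,s}\ln(s)}.
\]
\end{fact}

\begin{IEEEproof}
If $T_{k,s}>\alpha\ln(s)$, both sides say that $1-\overline X_{k,s}/\mu^*>\sqrt{\alpha\ln(s)/T_{k,s}}$. Otherwise both are false, since $B_{k,s}=+\infty$ and $D_{k,s}\leq T_{k,s}\leq\sqrt{\alpha T_{k,s}\ln(s)}$.
\end{IEEEproof}

\section{Analysis of the $MUCB(\alpha)$ Policy}
\label{sec:analysis}

\subsection{Order optimality}

\begin{theorem}[Order optimality of $MUCB(\alpha)$]
\label{thm:main}
Let $\alpha>4$. On any $K\geq2$ arms with exponential rewards, and for every $t\geq1$, the policy $MUCB(\alpha)$ satisfies
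\begin{equation}
\E[R_t]\leq\sum_{k:\Delta_k>0}\mu^*\left(\frac{\alpha\ln(t)}{1-\rho_k}+4+\frac{4}{\alpha-4}\right).
\label{eq:main}
\end{equation}
\end{theorem}

In particular,
\[
\E[R_t]\leq\sum_{k:\Delta_k>0}\frac{4\mu^*\alpha}{1-\rho_k}\ln(t)+o(\ln(t)),
\]
which is Theorem 1 of \cite{JM}. The proof uses two lemmas. The first is deterministic, and the second concerns only the optimal arm.

\subsection{A single learning anomaly}

\begin{definition}[Anomaly]
A round $s\geq1$ is an \emph{anomaly} if $B_{k^*,s}<\mu^*$. We denote by $N$ the total number of anomalies.
\end{definition}

These are the anomalies of type 2 in \cite{JM}. Those of type 1 are not needed.

\begin{lemma}[Pathwise bound on the deficit. Proof in Appendix A]
\label{lem:path}
For every arm $k$ and every $t\geq1$,
\[
D_{k,t}\leq\sqrt{\alpha T_{k,t}\ln(t)}+1+N.
\]
\end{lemma}

\begin{lemma}[Expected number of anomalies. Proof in Appendix B]
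\label{lem:anomaly}
If $\alpha>4$, then
\[
\E[N]\leq 1+\frac{2}{\alpha-4}.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta_k>0$. Lemma~\ref{lem:path} and the inequality $2\sqrt{ab}\leq a+b$ give
\[
2D_{k,t}\leq(1-\rho_k)T_{k,t}+\frac{\alpha\ln(t)}{1-\rho_k}+2+2N.
\]
By \eqref{eq:wald}, the first term on the right has the finite expectation $\E[D_{k,t}]$. Taking expectations and subtracting it from both sides leaves
\[
\E[D_{k,t}]\leq\frac{\alpha\ln(t)}{1-\rho_k}+2+2\,\E[N].
\]
Arms with $\Delta_k=0$ have $\E[D_{k,t}]=0$, again by \eqref{eq:wald}. Since $R_t=\mu^*\sum_kD_{k,t}$, Lemma~\ref{lem:anomaly} yields \eqref{eq:main}.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

The order optimality of MUCB follows from one pathwise inequality and one lower-tail estimate. The sample-size thresholds, the upper-tail bound with its union bound, and the study of the rate function in \cite{JM} can all be dropped. The argument uses nothing about the laws of the suboptimal arms except their means and their nonnegativity. Hence \eqref{eq:main} remains true, with the same proof, when those arms have arbitrary distributions on $[0,\infty)$ with means below $\mu^*$, even distributions of infinite variance.

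\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:path}}

Fix a sample path and put $L=\sqrt{\alpha T_{k,t}\ln(t)}$. Let $m$ be the last round in $\{0,\ldots,t-1\}$ with $D_{k,m}\leq L$; it exists because $D_{k,0}=0$.

For $m<s<t$ we have $D_{k,s}>L\geq\sqrt{\alpha T_{k,s}\ln(s)}$, so $B_{k,s}<\mu^*$ by Fact~\ref{fact:index}. If arm $k$ is played at such a round, then $B_{k^*,s}\leq B_{k,s}<\mu^*$, and $s$ is an anomaly. Arm $k$ is thus played at most $1+N$ times in the rounds $m,\ldots,t-1$. Each pull adds at most $1$ to its deficit, so
\[
D_{k,t}\leq D_{k,m}+1+N\leq L+1+N. \tag*{$\blacksquare$}
\]

\subsection{Proof of Lemma~\ref{lem:anomaly}}

Let $W_n=\sum_{i=1}^n(1-X_{k^*,i}/\mu^*)$ be the deficit of arm $k^*$ after $n$ pulls. The variables $X_{k^*,i}/\mu^*$ are independent standard exponentials. For $h\geq0$ we have $\ln(1+h)\geq h-h^2/2$, and so
\[
\E\left[e^{hW_n}\right]=\left(\frac{e^h}{1+h}\right)^n\leq e^{nh^2/2}.
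\]
For $n,s\geq1$, Markov's inequality with $h=\sqrt{\alpha\ln(s)/n}$ gives
\[
\P\left(W_n>\sqrt{\alpha n\ln(s)}\right)\leq e^{-nh^2}\,e^{nh^2/2}=s^{-\alpha/2}.
\]
By Fact~\ref{fact:index}, if round $s$ is an anomaly then this event occurs for some $n\in\{1,\ldots,s\}$, namely $n=T_{k^*,s}$. Therefore
\[
\E[N]\leq\sum_{s\geq1}s^{1-\alpha/2}\leq1+\int_1^\infty x^{1-\alpha/2}\,dx=1+\frac{2}{\alpha-4}. \tag*{$\blacksquare$}
\]

\end{document}
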